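# Causal Structures That Force Weak Correlations: Limits of Strong Faithfulness in Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\lambda$-Strong-Faithfulness assumption of Zhang and Spirtes yields uniformly consistent causal inference, but a causal structure may generate no distribution that satisfies it. We show that this can happen for extremely small $\lambda$, even if the assumption is imposed only on marginal correlations. For every large $p$ we construct a structure with latent variables and $p$ observed variables, any two of which have a common cause, such that every linear Gaussian model on it has an observed correlation of magnitude at most $\exp(-cp^{1/7})$. The coefficients may have any signs and sizes. Without latent variables we obtain $\exp(-cp^{1/9})$ between some cause and one of its indirect effects, in a graph of maximum degree three. We also prove that the exponents cannot exceed $1$ and $1/2$ respectively, and that these are the exact exponents for models with nonnegative coefficients. For arbitrary signs the exact exponents remain open.

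## 1 INTRODUCTION

### 1.1 STRONG FAITHFULNESS

A *causal structure* is a finite directed acyclic graph (DAG) $G$ with a set $\mathbf O$ of $p$ observed vertices. Any other vertices are latent. A linear structural equation model (LSEM) on $G$ has real variables
$$X_v=\sum_{u\to v}w_{uv}X_u+\epsilon_v,$$
with independent Gaussian errors of positive variance. We say that $G$ *generates* the resulting distribution over $\mathbf O$. That distribution is **$\lambda$-Strong-Faithful** to $G$ if $|\rho_{ab.C}|>\lambda$ whenever $a,b\in\mathbf O$ are d-connected given $C\subseteq\mathbf O\setminus\{a,b\}$.

Zhang and Spirtes [2003] proved that this assumption permits uniformly consistent tests of Markov equivalence classes, with or without latent variables. They also noticed that it can exclude a structure altogether: three independent causes cannot all have correlation above $1/\sqrt3$ with a common effect. They state that a sufficiently small $\lambda$, depending on $p$, excludes no structure, but they give no rate. Their example, extended to $p-1$ causes, only requires $\lambda<(p-1)^{-1/2}$.

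Lower bounds on nonzero partial correlations have since become the basis of high-dimensional consistency results [Kalisch, Bühlmann 2007, Colombo et al. 2012]. The closest work on how restrictive they are is that of Uhler et al. [2013] and Lin et al. [2014], who estimate the *volume* of the parameters that violate them. Lower bounds for inference, from Robins et al. [2003] to Asiaee et al. [2026], *choose* unfavorable parameters. We look for structures on which every choice of parameters is unfavorable.

A natural response to such an example is to weaken the assumption, by bounding the size of $C$ or by imposing it only on adjacent variables (see Uhler et al. [2013]). Our main example survives both changes. It concerns $C=\emptyset$, and variables that no observed set d-separates. We know of no earlier example that forces a marginal correlation below an inverse polynomial in $p$.

### 1.2 THE MARGIN OF A STRUCTURE

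We count each vertex as its own ancestor and descendant. Two variables are then d-connected given $\emptyset$ exactly when they have a common ancestor.

**Definition 1 (margin)** *The margin of $G$ is*
$$\lambda_0(G)=\sup\ \min_{a,b}|\rho_{ab}|,$$
*where the supremum is over all LSEMs on $G$, and the minimum is over distinct observed $a,b$ with a common ancestor. An empty minimum is $1$. Restricting the supremum to nonnegative coefficients gives $\lambda_0^+(G)\le\lambda_0(G)$.*

If $\lambda\ge\lambda_0(G)$ and $\lambda<1$, then $G$ generates no $\lambda$-Strong-Faithful distribution.

Given weights on the arrows of a DAG, the *total effect* $T(s,t)$ is the sum, over directed paths from $s$ to $t$, of the product of the weights on the path. Standardizing the variables of an LSEM changes neither its correlations nor the signs of its coefficients. In a standardized model,
$$\rho_{st}=T(s,t)\qquad\text{if $s$ has no parents.}\tag{1}$$
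Throughout, $c$ denotes a positive absolute constant, which may differ between results.

## 2 STRUCTURES WITH SMALL MARGIN

### 2.1 A CASE WITHOUT CANCELLATION

Take a $q\times q$ grid whose arrows point right and down. Attach a parentless input to the start of each row and each column, and an output to its end. The input and output of a row or column are joined by exactly one directed path.

Consider a standardized model with nonnegative coefficients. Each grid vertex has two parents, and their correlation is nonnegative. Its two coefficients therefore satisfy $w^2+w'^2\le1$, so $ww'\le1/2$. The coefficient into an output is at most $1$. By (1), the correlations across the $2q$ rows and columns have product at most $2^{-q^2}$. Hence
$$\lambda_0^+(G)\le2^{-q/2}.\tag{2}$$
This holds if we observe only the $4q$ inputs and outputs, and also if we observe all $q^2+4q$ vertices.

The argument depends on the signs. If the contributions of two parents nearly cancel, both standardized coefficients can be arbitrarily large, and a signal that has been drowned in noise can be recovered further down its path. A bound on $\lambda_0$ has to allow for every such cancellation.

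### 2.2 ARBITRARY COEFFICIENTS

**Theorem 1** *For every sufficiently large $p$ there is a structure $G$ with $p$ observed and $O(p^2)$ latent variables such that*

*(i) any two observed variables are d-connected given any set of other observed variables, and*

*(ii) $\lambda_0(G)\le\exp(-cp^{1/7})$.*

By (i), $G$ is Markov equivalent over $\mathbf O$ to a complete DAG. The complete DAG generates the distribution in which all correlations equal $1/2$, and there $\rho_{ab.C}=1/(2+|C|)\ge1/p$. So one member of the equivalence class is compatible with every $\lambda<1/p$, while another is excluded by every $\lambda\ge\exp(-cp^{1/7})$.

The construction also applies under causal sufficiency.

**Theorem 2** *For every sufficiently large $p$ there is a DAG with $p$ vertices, all observed, and maximum degree at most three, such that in every LSEM on it some variable has correlation of magnitude at most $\exp(-cp^{1/9})$ with one of its descendants.*

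The proofs are in the appendix. They rest on the fact that two real numbers with sum $1$ cannot both have magnitude close to $1$. We build a small graph in which two ratios of total effects have sum $1$. Whatever its coefficients are, it amplifies some of the signals passing through it relative to others. We then place many copies along a system of long paths. The coefficients decide the direction of each imbalance, but there are too many paths for the imbalances to offset each other on all of them.

The path system is adapted from lower bounds for shortcut sets [Hesse 2003, Bodwin, Hoppenworth 2023, Vassilevska Williams et al. 2024]. Its ratio of depth to size is that of Hoppenworth et al. [2024]. Bodwin et al. [2024] used related graphs and trace estimates to bound the discrepancy of paths. Here we must force the imbalance algebraically, and show that it persists when an arbitrary real number is added on every arrow.

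### 2.3 HOW SMALL THE MARGIN CAN BE

The next theorem limits all examples of this kind. Its first part does not depend on the number of latent variables.

**Theorem 3** *Let $G$ have $p\ge2$ observed variables.*

*(i) In general, $\lambda_0^+(G)\ge4^{-p}p^{-2}$.*

*(ii) If $G$ has no latent variables, $\lambda_0^+(G)\ge e^{-2}p^{-8\sqrt p-1}$.*

Together with (2) and Theorems 1 and 2, this gives the following orders of growth for the largest possible value of $\log(1/\text{margin})$.

| | Arbitrary coefficients | Nonnegative coefficients |
|---|---|---|
| Latent variables allowed | between $p^{1/7}$ and $p$ | $p$ |
| No latent variables | between $p^{1/9}$ and $\sqrt p\log p$ | between $\sqrt p$ and $\sqrt p\log p$ |

### 2.4 TESTS

The difficulty in Theorem 1 is not confined to procedures that examine correlations one at a time. Let $G$ be the structure of that theorem, with $p$ large, and put $\delta=\exp(-cp^{1/7})$. Let $H_0$ be the hypothesis that the true structure is Markov equivalent to $G$ over $\mathbf O$. Let $\mathcal Q$ be the set of Gaussian distributions that are Markov and faithful to a DAG on $\mathbf O$ with exactly one nonadjacent pair. Such DAGs violate $H_0$.

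**Corollary 1** *Suppose a test based on $n$ independent observations accepts $H_0$ with probability at most $1/3$ under every $Q\in\mathcal Q$. If it accepts $H_0$ with probability at least $2/3$ under even one distribution generated by $G$, then $n\ge2/(9\delta^2)$.*

The test is allowed to answer "no conclusion". The bound holds at the most favorable parameters of $G$. Note that the alternatives in $\mathcal Q$ are required to be faithful, not strongly faithful.

## 3 DISCUSSION

### 3.1 THE $k$-CONSTRAINT

Zhang and Spirtes proposed a second assumption, the $k$-Constraint. It requires faithfulness, together with $|\rho_{ab.C}|\ge k|\mu_{ab}|$ for all observed $a,b,C$, where $\mu_{ab}$ is the standardized coefficient of the arrow between $a$ and $b$, if there is one. Their footnote 11 asks whether it can be satisfied on every structure for every $k\in(0,1)$. An elementary expansion shows that it can.

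**Proposition 1** *Let $0<k<1$, and let $G$ have $m$ vertices in all. Some LSEM on $G$ satisfies the $k$-Constraint and has $|\rho_{ab.C}|\ge c(1-k)/m$ for every arrow $a\to b$ and every set $C$ of other vertices.*

So the $k$-Constraint never excludes a structure. The proposition also shows what the latent variables contribute to Theorem 1. Under causal sufficiency, two variables that cannot be d-separated are joined by an arrow, and all such pairs can be given partial correlations of order $1/p$ at once. With latent variables, no inverse polynomial is attainable in general.

### 3.2 SCOPE AND OPEN QUESTIONS

The proofs of Theorems 1 and 2 use only second moments, so they also cover non-Gaussian errors of finite variance. They do use linearity, and the fact that each latent variable is one-dimensional. The constants are very poor, and the results say little about small systems.

The main open question is whether cancellation can change the exponents in the table. In particular, we do not know whether some structure has $\lambda_0(G)\le e^{-cp}$.

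## Appendix

### Proof of Theorems 1 and 2

**Lemma** *There are constants $c_0,C_0>0$ such that for every integer $h\ge2$ there is a DAG $W$ with the following properties. It has at most $C_0h^9$ vertices and arrows. It has at most $C_0h^7$ parentless inputs, and as many outputs. Certain input-output pairs, each joined by a directed path, are marked. For every assignment of real weights to the arrows, some marked pair $(s,t)$ satisfies*
$$|T(s,t)|\le e^{-c_0h}\quad\text{or}\quad|T(s,t)|\ge e^{c_0h}.$$

We use two published results. Here $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

* **Restricted invertibility** [Bourgain, Tzafriri 1987], in the form of Spielman, Srivastava [2012, Theorem 2, with $\epsilon=1/2$]. A nonzero real matrix $B$ with $m$ columns has a set $\sigma$ of at least $\lfloor\|B\|_F^2/(4\|B\|^2)\rfloor$ columns such that $\|Bz\|^2\ge\|B\|_F^2\|z\|^2/(4m)$ for all $z$ supported on $\sigma$.
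* **Four-cycles** [Kővári et al. 1954]. A bipartite graph with $m$ vertices on each side and no four-cycle has at most $m^{3/2}+m$ edges.

**Proof** *Step 1: a system of unique paths.* Put $r=10^8$, $L=h^2+1$ and $A=\{0,\dots,rh-1\}$. Let $s_1,\dots,s_L\in\{0,\dots,h-1\}$ be shifts, to be chosen in Step 2. For $a\in A$ and a *symbol* $j\in\{0,\dots,r\}$, define
$$J_i(a)=\Big\lfloor\frac{a+s_i}{h}\Big\rfloor,\qquad q_i(j)=\sum_{l=1}^j(lh-s_i).$$
Then $J_i(a)$ is a symbol, every symbol in $\{1,\dots,r-1\}$ is a value of $J_i$, and $0\le q_i(j)\le r^2h$. Let
$$v_i(j)=\begin{cases}(j,0,q_i(j))&i\text{ odd},\\(0,j,q_i(j))&i\text{ even},\end{cases}\qquad \Gamma=\mathbb Z_{Lr+1}\times\mathbb Z_{Lr+1}\times\mathbb Z_{Lr^2h+1}.$$
Thus $|\Gamma|=O(h^7)$.

Let $H$ be the DAG on $\{0,\dots,L\}\times\Gamma$ with an arrow $(i-1,g)\to(i,g+v_i(j))$ for every step $i$, every $g$ and every symbol $j$. Layer $0$ contains the inputs and layer $L$ the outputs.

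Let $\Omega=\Gamma\times A\times A$. The *route* $(g,a,b)\in\Omega$ starts at $(0,g)$. It uses the symbol $J_i(a)$ at odd steps and $J_i(b)$ at even steps. Routes with different indices are counted separately even if they trace the same path.

Each route is the only directed path between its ends. To see this, let $(j_i)$ be the symbols of any path with the same ends. The sum $\sum_iv_i(j_i)$ agrees with that of the route in $\Gamma$. It therefore agrees in $\mathbb Z^3$, because each coordinate is nonnegative and smaller than its modulus. Apply the functional
$$(x,y,z)\mapsto z-(a+\tfrac12)x-(b+\tfrac12)y.$$
An odd step contributes $q_i(j_i)-(a+\frac12)j_i$. The increment of this expression from $j-1$ to $j$ is $jh-s_i-a-\frac12$, which is negative for $j\le J_i(a)$ and positive otherwise. So its unique minimizer is $J_i(a)$. The same holds for even steps with $b$. Equality of the sums forces all the symbols to agree.

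*Step 2: routes overlap little.* Call the vertices in layers $1,\dots,L-1$ *junctions*. There are $K=h^2|\Gamma|$ of them, and $|\Omega|=Kr^2$. A *turn* consists of an arrow into a junction and an arrow out of it. There are $K(r+1)^2$ turns.

Let $U$ be the incidence matrix with a row for each route and a column for each turn. Every route makes $h^2$ turns, so $\|U\|_F^2=h^2|\Omega|$. We claim that the shifts can be chosen so that
$$\|UU^{\top}\|_F^2\le50h^4|\Omega|.\tag{3}$$

Choose them independently and uniformly. The left side of (3) is the sum, over ordered pairs of routes, of the squared number of shared turns. Suppose two routes share turns in layers $i\le i'$. By uniqueness they coincide on all the steps $i,\dots,i'+1$. There are $d=i'-i+2$ such steps, and at least $\ell=\lfloor d/2\rfloor$ of each parity.

Fix the first route $(g,a,b)$ and the layers $i,i'$. For each $(a',b')$, at most one starting point makes the second route meet the first in layer $i$. At any one step, $a$ and $a'$ give the same symbol with probability $(1-|a-a'|/h)_+$. So the expected number of second routes sharing both turns is at most
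$$\Big(1+2\sum_{x\ge1}(1-x/h)_+^{\ell}\Big)^2\le\Big(1+\frac{2h}{\ell+1}\Big)^2\le2+\frac{32h^2}{d^2}.$$
The sum of this bound over $2\le d\le L$ is at most $25h^2$. Multiply by $h^2$ choices of $i$, by $|\Omega|$ first routes, and by $2$ for the order of the two layers. This proves (3) in expectation. Fix shifts for which it holds.

*Step 3: turns that arrow weights cannot imitate.* For each arrow of $H$, take the indicator vector in $\mathbb R^\Omega$ of the routes using it. Let $Y$ be the span of these vectors. Then
$$\dim Y\le L|\Gamma|(r+1)\le2|\Omega|/r.$$
Let $Z$ be the span of the eigenvectors of $UU^\top$ with eigenvalue above $200h^2$. By (3), those eigenvalues have sum at most $h^2|\Omega|/4$.

Let $\Pi$ be the orthogonal projection onto $(Y+Z)^\perp$, and put $B=\Pi U$. The range of $\Pi$ has codimension at most $\dim Y$ in $Z^\perp$, and on $Z^\perp$ the matrix $UU^\top$ has norm at most $200h^2$. Therefore $\|B\|^2\le200h^2$, and
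$$\|B\|_F^2\ge h^2|\Omega|-\frac{h^2|\Omega|}{4}-200h^2\cdot\frac{2|\Omega|}{r}\ge\frac{h^2|\Omega|}{2}.$$

Restricted invertibility gives a set $\sigma$ of at least $\lfloor|\Omega|/1600\rfloor\ge|\Omega|/2000$ turns such that, for $z$ supported on $\sigma$,
$$\|Bz\|^2\ge\frac{h^2r^2}{8(r+1)^2}\|z\|^2\ge\frac{h^2}{9}\|z\|^2.$$
Since $\Pi$ annihilates $Y$,
$$\|Uz+y\|\ge\frac h3\|z\|\qquad\text{for all $y\in Y$ and all $z$ supported on $\sigma$.}\tag{4}$$

At each junction, the turns in $\sigma$ form a bipartite graph between the $r+1$ incoming and the $r+1$ outgoing arrows. Let $S$ be the set of junctions where this graph contains a four-cycle. The other junctions together carry at most $2r^{3/2}K=|\Omega|/5000$ turns of $\sigma$. Hence
$$|S|\ge\frac{|\Omega|}{4000(r+1)^2}.\tag{5}$$

*Step 4: the graph $W$.* At each junction in $S$, choose distinct incoming arrows $e_1,e_2$ and distinct outgoing arrows $f_1,f_2$ such that all four turns $(e_\alpha,f_\beta)$ lie in $\sigma$. Replace the junction by eight vertices $x_1,x_2,x_3,m_1,m_2,y_1,y_2,y_3$, with the ten arrows
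$$x_1\to m_1\to y_1,\qquad x_2\to m_2\to y_2,$$
$$x_3\to m_1\to y_3,\qquad x_3\to m_2\to y_3,$$
$$x_1\to y_2,\qquad x_2\to y_1.$$
Let $e_1$ enter $x_1$, let $e_2$ enter $x_2$, and let all other incoming arrows enter $x_3$. Let $f_1$ leave $y_1$, let $f_2$ leave $y_2$, and let all other outgoing arrows leave $y_3$.

The resulting DAG is $W$. Mark a pair if it consists of the two ends of a route. Every $x_\alpha$ reaches every $y_\beta$, so each marked pair is joined by a directed path. The size bounds hold because $r$ is a constant.

*Step 5: arbitrary weights.* Fix weights on $W$. At a junction in $S$, write $t_{\alpha\beta}=T(x_\alpha,y_\beta)$. Every input-output path in $W$ projects to a path in $H$. By Step 1, the total effect between the ends of a route is therefore a product. Its factors are the weights of the route's arrows and one $t_{\alpha\beta}$ for each junction of $S$ that it visits.

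If any of these total effects is zero, we are done. Assume that none is. Then all nine $t_{\alpha\beta}$ are nonzero at each junction in $S$, because each occurs on some route. Indeed, a turn in layer $i$ with symbols $j,j'$ lies on $|J_i^{-1}(j)|\,|J_{i+1}^{-1}(j')|$ routes. These factors are positive for the symbols of $e_1,e_2,f_1,f_2$, since by (4) no column in $\sigma$ is zero. They are also positive for all the symbols $1,\dots,r-1$, which covers $x_3$ and $y_3$.

Define
$$z_{\alpha\beta}=\log\left|\frac{t_{\alpha\beta}\,t_{33}}{t_{\alpha3}\,t_{3\beta}}\right|,$$
which vanishes if $\alpha=3$ or $\beta=3$. We have
$$\log|t_{\alpha\beta}|=z_{\alpha\beta}+\log|t_{\alpha3}|+\log|t_{3\beta}/t_{33}|.$$
The second term depends only on the incoming arrow, and the third only on the outgoing arrow.

Let $F\in\mathbb R^\Omega$ list the values of $\log|T|$ between the ends of the routes. It follows that $F=Uz+y$ for some $y\in Y$. Here $z$ has the entries $z_{\alpha\beta}$ on the four chosen turns at each junction of $S$, and is zero elsewhere. In particular, $z$ is supported on $\sigma$.

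The two paths from $x_3$ to $y_3$ have weights $t_{13}t_{31}/t_{11}$ and $t_{23}t_{32}/t_{22}$. Hence
$$\frac{t_{13}t_{31}}{t_{11}t_{33}}+\frac{t_{23}t_{32}}{t_{22}t_{33}}=1.$$
The summands have magnitudes $e^{-z_{11}}$ and $e^{-z_{22}}$. Suppose both magnitudes lay in $(2/3,3/2)$. The sum would then have magnitude above $4/3$ if the signs agreed, and below $5/6$ if they differed. So $\max(|z_{11}|,|z_{22}|)\ge\log(3/2)$ at every junction in $S$. By (4) and (5),
$$\max_{\omega\in\Omega}|F_\omega|\ge\frac{\|F\|}{\sqrt{|\Omega|}}\ge\frac h3\log(3/2)\sqrt{\frac{|S|}{|\Omega|}}\ge c_0h.$$
**Q.E.D.**

**Proof of Theorem 1** Take the largest $h$ with $2C_0h^7\le p$, and make all vertices of $W$ latent. Give each input $s$ its own observed child $a_s$, and each output $t$ its own observed child $b_t$. Add further observed variables to bring their number to $p$.

For each pair of observed variables, except the pairs $\{a_s,b_t\}$ with $(s,t)$ marked, add a parentless latent variable whose only children are that pair. There are $O(h^9+p^2)=O(p^2)$ latent variables. Any two observed variables are joined by a path with no colliders and only latent interior vertices. This proves (i).

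Take any standardized LSEM on $G$. No arrow enters $W$ from outside. By (1), $|T(s,t)|=|\rho_{st}|\le1$ for every marked pair. The Lemma therefore gives a marked pair with $|\rho_{st}|\le e^{-c_0h}$. For this pair write
$$X_{a_s}=\alpha X_s+\eta,\qquad X_{b_t}=\beta X_t+\eta'.$$
The terms $\eta$ and $\eta'$ are independent of each other and of the variables in $W$. Thus $|\alpha|,|\beta|\le1$, and
$$|\rho_{a_sb_t}|=|\alpha\beta\rho_{st}|\le e^{-c_0h}.$$
Since $h$ has order $p^{1/7}$, this proves (ii). **Q.E.D.**

**Proof of Theorem 2** Replace each vertex $v$ of $W$ by an arrow $v^-\to v^+$, a binary tree directed into $v^-$, and a binary tree directed out of $v^+$. The trees have one leaf for each incoming or outgoing arrow of $v$, respectively, and are omitted if there is no such arrow. Reattach each arrow of $W$ to its two leaves.

The new graph has maximum degree at most three and $O(h^9)$ vertices. Choose $h$ of order $p^{1/9}$, and add isolated vertices to reach $p$.

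Take a standardized LSEM on this graph. Give each arrow $u\to v$ of $W$ the product of the coefficients on the corresponding path from $u^-$ to $v^-$. Then $T(s,t)$ in $W$ equals the total effect of $s^-$ on $t^-$. For an input $s$, this is their correlation by (1), so its magnitude is at most $1$. The Lemma gives a marked pair for which it is at most $e^{-c_0h}$. **Q.E.D.**

### Proof of Theorem 3

(i) Let $D(v)$ be the set of observed descendants of $v$. At each $v$, keep only the arrows to an inclusion-minimal set of children whose sets $D(\cdot)$ cover $D(v)\setminus\{v\}$. Every vertex still reaches all its observed descendants.

We claim that if $|D(v)|=d\ge1$, at most $2^{d-1}$ retained paths lead from $v$ to observed vertices. Use induction in reverse topological order.

* Suppose $v$ is latent and retains $j$ children. By minimality, each child covers an element that the others miss, so each has at most $d-j+1$ observed descendants. The number of paths is at most $j2^{d-j}\le2^{d-1}$.
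* Suppose $v$ is observed. If $d=1$, there is only the trivial path. Otherwise the same argument gives at most $1+2^{d-2}\le2^{d-1}$ paths.

Give retained arrows coefficient $1$ and all others coefficient $0$. Give error variance $1$ to the observed vertices, and to one common ancestor of each observed pair that has one. This involves at most $p^2$ vertices. Give the rest error variance $0$.

Each observed variance is then at most $p^24^{p-1}$, and each required covariance is at least $1$. So the required correlations are at least $4^{1-p}p^{-2}$. By continuity, they exceed $4^{-p}p^{-2}$ when the zero parameters are replaced by sufficiently small positive numbers.

(ii) We use a variant of the heavy-light decomposition of Sleator, Tarjan [1983]. Let $\ell(v,b)$ be the number of vertices on a longest directed path from $v$ to $b$. At each $v$ with children, list its proper descendants in decreasing order of $\ell(v,\cdot)$. Choose a child $v^*$ whose set of descendants has the lexicographically largest indicator vector in this order. Call $v\to v^*$ *heavy*, and the other arrows out of $v$ *light*.

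To travel from a vertex to a descendant $b$, take the heavy arrow whenever it leads to an ancestor of $b$. Otherwise take any arrow $v\to v'$ that does.

At such a light step, $b$ descends from $v'$ but not from $v^*$. By the choice of $v^*$, some $b'$ earlier in the list descends from $v^*$ but not from $v'$. Associate with the step a longest path from $v$ to $b'$. It has at least $\ell(v,b)$ vertices, and none of them descends from $v'$. The paths associated with later steps consist of descendants of $v'$. So all the associated paths are disjoint.

Consequently, at most $\sqrt p$ light steps are taken while $\ell(v,b)>\sqrt p$. Once $\ell(v,b)\le\sqrt p$, at most $\sqrt p$ steps remain. Every descendant can thus be reached with at most $2\sqrt p$ light arrows.

Give heavy arrows coefficient $1$, light arrows coefficient $p^{-2}$, and all errors variance $1$. A path with given ends is determined by its set of light arrows. Hence every total effect is at most $(1+p^{-2})^{p^2}\le e$, and every variance is at most $e^2p$. A common ancestor contributes at least $(p^{-2})^{4\sqrt p}$ to a covariance, and no contribution is negative. **Q.E.D.**

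### Proof of Corollary 1

Let $P$ be generated by $G$, and choose $a,b$ with $|\rho_{ab}|\le\delta$. Define $Q$ by replacing the joint law of $(X_a,X_b)$ with the product of its marginals, while keeping the conditional law of the other observed variables given these two. For large $p$ we have $\delta^2\le1/2$, so
$$KL(P,Q)=-\tfrac12\log(1-\rho_{ab}^2)<\delta^2.$$

The distribution $Q$ is generated by a DAG on $\mathbf O$ in which $a,b$ come first and are the only nonadjacent pair. Faithful parameters are dense [Spirtes et al. 2000], so a small perturbation puts $Q$ in $\mathcal Q$ and preserves the inequality.

If the test accepts with probability at least $2/3$ under $P$, Pinsker's inequality gives $1/3\le\sqrt{n\delta^2/2}$. **Q.E.D.**

### Proof of Proposition 1

Give all errors variance $1$ and all arrows coefficient $\varepsilon=\eta/m$, where $\eta$ is small. Let $B$ be the coefficient matrix. A product of $j$ factors, each equal to $B$ or $B^\top$, has entries at most $\varepsilon\eta^{j-1}$. The covariance matrix is therefore
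$$\Sigma=(I-B)^{-\top}(I-B)^{-1}=I+B+B^\top+E,$$
where every entry of $E$ is $O(\varepsilon\eta)$. In particular, $\|\Sigma-I\|=O(\eta)$.

Conditioning on $C$ changes the covariance of $a,b\notin C$ by $\Sigma_{aC}\Sigma_{CC}^{-1}\Sigma_{Cb}=O(m\varepsilon^2)=O(\varepsilon\eta)$. The same holds for their variances. So for every arrow $a\to b$, both $\rho_{ab.C}$ and $\mu_{ab}$ equal $\varepsilon(1+O(\eta))$, with absolute implied constants.

Take $\eta$ to be a sufficiently small constant multiple of $1-k$. Then $\rho_{ab.C}>k\mu_{ab}>0$ and $\rho_{ab.C}>\varepsilon/2$. These strict inequalities survive a small perturbation to faithful parameters. **Q.E.D.**

## References

A. Asiaee, S. Pal, J. O'Quinn, J. P. Long (2026). Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959.

G. Bodwin, C. Deng, J. Gao, G. Hoppenworth, J. Upadhyay, C. Wang (2024). The discrepancy of shortest paths. *ICALP*. arXiv:2401.15781.

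G. Bodwin, G. Hoppenworth (2023). Folklore sampling is optimal for exact hopsets: confirming the $\sqrt n$ barrier. *FOCS*.

J. Bourgain, L. Tzafriri (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* 57.

D. Colombo, M. Maathuis, M. Kalisch, T. Richardson (2012). Learning high-dimensional directed acyclic graphs with latent and selection variables. *Ann. Statist.* 40.

W. Hesse (2003). Directed graphs requiring large numbers of shortcuts. *SODA*.

G. Hoppenworth, Y. Xu, Z. Xu (2024). New separations and reductions for directed preservers and hopsets. arXiv:2411.08151.

M. Kalisch, P. Bühlmann (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *J. Mach. Learn. Res.* 8.

T. Kővári, V. T. Sós, P. Turán (1954). On a problem of K. Zarankiewicz. *Colloq. Math.* 3.

S. Lin, C. Uhler, B. Sturmfels, P. Bühlmann (2014). Hypersurfaces and their singularities in partial correlation testing. *Found. Comput. Math.* 14.

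J. Robins, R. Scheines, P. Spirtes, L. Wasserman (2003). Uniform consistency in causal inference. *Biometrika* 90.

D. Sleator, R. Tarjan (1983). A data structure for dynamic trees. *J. Comput. System Sci.* 26.

D. Spielman, N. Srivastava (2012). An elementary proof of the restricted invertibility theorem. *Israel J. Math.* 190. arXiv:0911.1114.

P. Spirtes, C. Glymour, R. Scheines (2000). *Causation, Prediction, and Search*, 2nd ed. MIT Press.

C. Uhler, G. Raskutti, P. Bühlmann, B. Yu (2013). Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* 41.

V. Vassilevska Williams, Y. Xu, Z. Xu (2024). Simpler and higher lower bounds for shortcut sets. *SODA*.

J. Zhang, P. Spirtes (2003). Strong faithfulness and uniform consistency in causal inference. *UAI*. arXiv:1212.2506.
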